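# THE MINIMAL NUMBER OF RATIOS FOR SCALARIZED MULTIOBJECTIVE FRACTIONAL PROGRAMMING PROBLEMS VIA NONNEGATIVE FACTORIZATION

Claude

*Autonomous unpublished manuscript*

We study how far the number of ratios in a min–max fractional program can be reduced when additional variables and convex constraints are allowed. Consider $p$ ratios of convex to concave functions on $\mathbb R^n$, all these functions being positive on a compact convex set. For almost every choice of weights, the weighted maximum of the ratios is, on this set, exactly a partial minimum of a maximum of $O_n(\log\log p)$ linear fractional functions over a convex set. This order is optimal for $n\ge6$, while exceptional weights can require $\sqrt{2p}$ ratios already for $n=5$. For a prescribed pattern of ties at an objective value, we determine exactly the worst-case number of ratios needed near that value. For linear fractional data on a polytope, the number needed near all but finitely many values is a factorization rank of the denominators. This decides when a convex reformulation of Charnes–Cooper type exists near such a value.

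*AMS Subject Classification:* 90C32, 90C29, 52B05, 06A07

*Keywords:* Multiobjective fractional programming; Chebyshev scalarization; Extended formulation; Nonnegative rank; Order dimension

## 1. Introduction

Our starting point is the multiobjective fractional programming problem

$$(\mathrm P)\qquad \inf_{x\in\Omega}\left\{\frac{f_1(x)}{g_1(x)},\dots,\frac{f_p(x)}{g_p(x)}\right\},$$

where $f_j$ and $-g_j$ are continuous convex functions on a Banach space $X$. The convex feasible set $\Omega$ lies in a compact convex set $D$ on which $f_j\ge0$ and $g_j>0$. We write $q_j:=f_j/g_j$. A feasible point is efficient when no other feasible point lowers one ratio without raising another.

Moustaid, Laghdir, Dali and Rikouane [12] characterized efficiency of a point $\bar x$ in reflexive spaces, without compactness or constraint qualification, through the convex functions $f_j-q_j(\bar x)g_j$. These functions depend on the point being tested, so they do not turn (P) into a convex problem. For $p=1$, the transformation of Charnes and Cooper [3] and Schaible [14] does. For $p>1$, one usually passes to the Chebyshev scalarization

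$$(\mathrm P_w)\qquad \inf_{x\in\Omega}q^w(x),\qquad q^w:=\max_{1\le j\le p}w_jq_j,\quad w\in(0,\infty)^p,$$

which is treated by methods designed for several ratios [2, 4, 13].

We ask whether the $p$ ratios can be traded for one, or for a few, at the price of more variables and more convex constraints. We seek a convex set $Z$ such that

$$q^w(x)=\min\left\{\max_{1\le i\le k}\frac{u_i}{v_i}:\ (x,u,v)\in Z\right\}\qquad(x\in D).\tag{1}$$

Such an identity rewrites $(\mathrm P_w)$ with $k$ ratios for all feasible sets $\Omega\subset D$ at once. It preserves optimal values and, after projection, optimal solutions. We prove the following.

- If $X=\mathbb R^n$ and the $f_j$ are positive on $D$, then for almost every $w$ the identity (1) holds with $k=O_n(\log\log p)$. For $n\ge6$, there are problems that need $\log_2\log_2p$ ratios on an open set of weights (Theorem 4.2).
- If we prescribe which sets of ratios may tie for the maximum at a positive value, then the worst-case number of ratios needed near that value is exactly the Dushnik number of this family of sets (Theorem 4.1).
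- For affine $f_j,g_j$ on a polytope, the number of ratios needed near a value $t$ equals, with finitely many exceptions $t$, a factorization rank of the denominators at the vertices of the sublevel set (Theorem 3.3).

The lower bounds hold even if $Z$ is an arbitrary convex set in any dimension, the new ratios are nonlinear, and each of them is rescaled separately.

Whether a quasiconvex function becomes convex after rescaling alone is a classical question [7, 10, 11]. The rapidly growing factor in Proposition 3.1 is a relative of the exponential rescaling used in that theory. The model for Theorem 3.3 is the factorization theorem of Yannakakis [16] and its conic extension [9]. Those theorems measure convex constraints by factorizing a slack matrix. Here convex constraints are free, and the matrix to be factorized is prescribed only where the slack vanishes. The families of linear orders that we use come from Dushnik [6] and Spencer [15].

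Section 2 contains the definitions and auxiliary results. Section 3 relates reformulations to factorizations. Section 4 gives the sharp bounds for $(\mathrm P_w)$. Section 5 treats exceptional weights and ends with an example that needs infinitely many ratios.

## 2. Preliminaries

We write $[p]:=\{1,\dots,p\}$. Our basic hypothesis is the following.

**(H)** $D$ is a nonempty compact convex subset of a Banach space $X$. The functions $f_j,-g_j:X\to\mathbb R$ $(j\in[p])$ are continuous and convex, and $f_j\ge0$, $g_j>0$ on $D$.

We put

$$q:=\max_jq_j,\qquad D_s:=\{x\in D:q(x)\le s\},\qquad A(x):=\{j:q_j(x)=q(x)\}.$$

Replacing $f_j$ by $w_jf_j$ preserves (H), so results about $q$ apply to $q^w$.

**Definition 2.1.** Let $q$ be a real function on a convex set $D$, with sublevel sets $D_s$, and let $J\subset\mathbb R$ be an interval. A *lift of $q$ over $J$ with $k\ge1$ ratios* consists of

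- a convex subset $Z$ of a real vector space and an affine map $\pi:Z\to D$,
- convex functions $F_i:Z\to[0,\infty)$ and concave functions $G_i:Z\to(0,\infty)$,
- nondecreasing functions $\psi_i:J\to\mathbb R$,

where $i\in[k]$, such that

$$D_s=\pi\big(\{z\in Z:F_i(z)\le\psi_i(s)G_i(z)\text{ for all }i\}\big)\qquad(s\in J).\tag{2}$$

Let $\rho(q)$ be the least $k$ for which a lift over $\mathbb R$ exists. Let $\rho(q,t)$ be the least $k$ for which a lift over some open interval containing $t$ exists. The value is $+\infty$ if there is no such lift. Clearly $\rho(q,t)\le\rho(q)$.

A lift is *standard* if $Z$ is a compact convex subset of $D\times\mathbb R^k_+\times(0,\infty)^k$ and

$$\pi(x,u,v)=x,\qquad F_i=u_i,\qquad G_i=v_i,\qquad\psi_i(s)=s.$$

A standard lift over $\mathbb R$ gives an identity of the form (1). The lifts constructed in Sections 3 and 4 are standard.

**Remark 2.2.** By a *convex reformulation of Charnes–Cooper type* over $J$ we mean a representation

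$$D_s=\Pi(\{z\in Z':c(z)\le\psi(s)\})\qquad(s\in J).$$

Here $Z'$ and $c$ are convex, $\psi$ is nondecreasing, and $\Pi:Z'\to D$ is an affine map divided by a positive affine function $d$. Such a representation exists if and only if there is a lift over $J$ with one ratio.

Indeed, replacing $c,\psi$ by $e^c,e^\psi$, we may suppose $c\ge0$. The substitution $(\zeta,\tau)=(z/d(z),1/d(z))$ maps $Z'$ onto a convex set and makes $\Pi$ affine. It turns $c$ into the convex function $\tau c(\zeta/\tau)$ divided by $\tau$. Conversely, given a lift with one ratio, take as in [14]

$$Z'=\{(\zeta,\tau):\tau>0,\ \zeta/\tau\in Z,\ \tau G_1(\zeta/\tau)\ge1\},\quad c=\tau F_1(\zeta/\tau),\quad\Pi=\pi(\zeta/\tau).$$

A *tie pattern* is a family $\mathcal S$ of subsets of $[p]$ that is closed under taking subsets and has a nonempty member. Its *Dushnik number* $N(\mathcal S)$ is the least number of linear orders on $[p]$ such that, whenever $j\in S\in\mathcal S$, the index $j$ is the largest element of $S$ in one of the orders. When $\mathcal S$ consists of all sets with at most $m$ elements, we write $N(p,m)$. An order and its reverse give $N(p,2)\le2$.

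The growth of $N(p,m)$ is known from [15], where the upper estimate is credited to Hajnal. We include a proof of the form that we need.

**Lemma 2.3.** *For $p\ge2$ and $n\ge1$,*

$$N(p,3)\ge\log_2\log_2p,\qquad N(p,n+1)\le\big\lceil n2^n\ln(2\lceil\log_2p\rceil)\big\rceil.$$

*Proof.* By the Erdős–Szekeres theorem, a sequence of length $r^2+1$ has a monotone subsequence of length $r+1$. Given $k$ orders and $p>2^{2^k}$, applying this $k$ times gives three indices that are monotone in every order. The middle one is never the largest. This proves the first inequality.

For the second, label the indices by distinct binary words of length $L=\lceil\log_2p\rceil$. Each $e\in\{0,1\}^L$ defines a lexicographic order: of two words, the larger is the one that agrees with $e$ at the first position where they differ.

If $j\in S$ and $|S|\le n+1$, then $j$ is the largest element of $S$ as soon as $e$ agrees with $j$ at certain positions, at most $n$ in number. There are at most $(2L)^n$ nonempty requirements of this kind, and a uniformly random $e$ meets each with probability at least $2^{-n}$. For $k$ independent choices, the probability that some requirement is never met is less than $(2L)^ne^{-k2^{-n}}$. This number is at most $1$ when $k\ge n2^n\ln(2L)$. □

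The *nonnegative rank* $\operatorname{rank}_+M$ of a nonnegative matrix $M$ is the least $k$ such that $M_{j\ell}=\langle\lambda_j,a_\ell\rangle$ with $\lambda_j,a_\ell\in\mathbb R_+^k$. It is lower semicontinuous, because each of the $k$ summands of rank at most one is bounded entrywise by $M$. The *slack matrix* of a polygon lists the values of its edge inequalities, written as nonnegative affine functions, at its vertices.

**Proposition 2.4** ([8], together with [16])**.** *For every $p\ge3$ there is a convex $p$-gon whose slack matrix has nonnegative rank at least $\sqrt{2p}$.*

The next lemma allows us to work with lifts that have no regularity.

**Lemma 2.5.** *Let $J$ be an open interval and let $a:J\to\mathbb R^k$ be any function. For almost every $t\in J$ and every $c\in\mathbb R$, there is a sequence $(t_\nu)$ in $J$ such that $\nu(t_\nu-t)\to c$ and $a(t_\nu)\to a(t)$.*

*Proof.* For each open ball $B$ with rational centre and radius, discard the points of the closure of $a^{-1}(B)$ that are not density points of this closure. By Lebesgue's density theorem, only a null set is discarded in total.

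If $t$ remains and $a(t)\in B$, then $\operatorname{dist}(t+c/\nu,a^{-1}(B))=o(1/\nu)$. Hence

$$\limsup_{\nu\to\infty}\ \inf_{s\in J}\big(|\nu(s-t)-c|+\|a(s)-a(t)\|\big)\le\operatorname{diam}B.$$

Since $B$ can be arbitrarily small, these infima tend to zero. □

## 3. Lifts and factorizations of the denominators

We first build a lift from a factorization of the denominators. The factorization is required only where a ratio is nearly maximal.

Let $Y\ne\{0\}$ be a finite-dimensional space ordered by a closed convex pointed cone $Y_+$ with nonempty interior, and let $Y_+^*$ be the dual cone. The main case is $Y_+=\mathbb R_+^k$.

**Proposition 3.1.** *Assume (H). Let $0\le\alpha\le\beta$, and let $W$ be a nonempty set of pairs $(x,t)\in D\times[\alpha,\beta]$ with $q(x)\le t$. Suppose that there are $\varepsilon>0$, Lipschitz maps $\lambda_j:[\alpha,\beta]\to Y_+^*\setminus\{0\}$, and a map $a$ from $W$ into a compact set $K\subset\operatorname{int}Y_+$, such that*

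$$g_j(x)=\langle\lambda_j(t),a(x,t)\rangle\quad\text{whenever }(x,t)\in W\text{ and }q_j(x)>t-\varepsilon.\tag{3}$$

*Then there is a compact convex set $Z\subset D\times Y\times\operatorname{int}Y_+$, on which $\alpha v\le u\le\beta v$, such that the sets*

$$Z_s:=\{x:(x,u,v)\in Z\text{ and }u\le sv\text{ for some }u,v\}$$

*satisfy*

$$\operatorname{conv}\{x:(x,s)\in W\}\subset Z_s\subset D_s\qquad(\alpha\le s\le\beta).\tag{4}$$

*If the $\lambda_j$ are constant and $Y_+=\mathbb R^k_+$, then $Z$ is defined by $x\in D$ and finitely many inequalities. Each of them is either affine in $(u,v)$, or bounds some $f_j(x)-sg_j(x)$, with $s\ge0$ fixed, by a linear function of $(u,v)$.*

*Proof.* By compactness, there is $B\ge1$ such that

$$B^{-1}\le\frac{\langle\lambda_j(s),b\rangle}{g_j(x)}\le B$$

for all $j$, $s\in[\alpha,\beta]$, $b\in K$ and $x\in D$. The functions $s\mapsto\ln\langle\lambda_j(s),b\rangle$ have a common Lipschitz constant $M$. We take $M=0$ if the $\lambda_j$ are constant. Put

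$$h:=\varepsilon/B,\qquad\varphi(s):=e^{Ms}B^{\lfloor s/h\rfloor}.$$

Choose a polytope $V\subset\operatorname{int}Y_+$ that contains $\varphi(t)K$ for all $t\in[\alpha,\beta]$. Let $Z$ consist of the points $(x,u,v)\in D\times Y\times V$ such that $\alpha v\le u\le\beta v$ and

$$f_j(x)-sg_j(x)\le\frac{\langle\lambda_j(s),u-sv\rangle}{\varphi(s)}\qquad(j\in[p],\ s\in[\alpha,\beta]).\tag{5}$$

This set is compact and convex. If $u\le sv$, the right side of (5) is nonpositive, so $Z_s\subset D_s$.

Each $Z_s$ is convex. To finish the proof of (4), it therefore suffices to show that $(x,tv,v)\in Z$ when $(x,t)\in W$ and $v=\varphi(t)a(x,t)$. Fix $j$ and $s$, and set

$$\Delta=t-s,\qquad\sigma=t-q_j(x)\ge0,\qquad r=\frac{\langle\lambda_j(s),a(x,t)\rangle}{g_j(x)},\qquad\Theta=\frac{\varphi(t)}{\varphi(s)}.$$

After division by $g_j(x)$, inequality (5) becomes

$$\Delta-\sigma\le r\Theta\Delta.\tag{6}$$

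*Case 1: $\sigma<\varepsilon$.* By (3), $|\ln r|\le M|\Delta|$. Thus $r\Theta\ge1$ if $\Delta\ge0$, and $r\Theta\le1$ if $\Delta\le0$. In both situations $r\Theta\Delta\ge\Delta$.

*Case 2: $|\Delta|\ge h$.* Here $\Theta\ge B$ if $\Delta>0$, and $\Theta\le B^{-1}$ if $\Delta<0$. Since $B^{-1}\le r\le B$, we again have $r\Theta\Delta\ge\Delta$.

*Case 3: $\sigma\ge\varepsilon$ and $|\Delta|<h$.* If $\Delta\ge0$, the left side of (6) is negative and the right side is nonnegative. If $\Delta<0$, then $\Theta\le1$, and $r\Theta\Delta\ge-Bh=-\varepsilon\ge\Delta-\sigma$.

This proves (4). Finally, suppose that the $\lambda_j$ are constant. Then $[\alpha,\beta]$ splits into finitely many intervals on which $\varphi$ is constant. On each of them (5) is affine in $s$, so it is equivalent to its two limiting forms at the endpoints. □

For affine data there is a converse, which applies to every lift.

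**Proposition 3.2.** *Let $D\subset\mathbb R^n$ be convex, and let $q=\sup_{j\in I}f_j/g_j$ be finite on $D$. Here $I$ is any index set, $f_j,g_j$ are affine, and $g_j>0$ on $D$. Let $J$ be an open interval and let $x_1,\dots,x_L:J\to D$ be continuous curves with $q(x_\ell(t))\le t$. Put*

$$E_j:=\{\ell:f_j(x_\ell(t))=tg_j(x_\ell(t))\text{ for all }t\in J\}.$$

*If $q$ has a lift over $J$ with $k$ ratios, then for almost every $t\in J$ there are $\lambda_j\in\mathbb R_+^k\setminus\{0\}$ and $a_\ell\in(0,\infty)^k$ such that*

$$g_j(x_\ell(t))=\langle\lambda_j,a_\ell\rangle\qquad(j\in I,\ \ell\in E_j).\tag{7}$$

*Proof.* By (2), for each $\ell$ and $s\in J$ we can choose $z_\ell(s)\in Z$ with

$$\pi z_\ell(s)=x_\ell(s),\qquad F_i(z_\ell(s))\le\psi_i(s)G_i(z_\ell(s))\quad(i\in[k]).$$

Put $a_\ell(s):=(G_i(z_\ell(s)))_{i\in[k]}$. Almost every $t\in J$ has the following three properties:

- The conclusion of Lemma 2.5 holds at $t$ for every function $a_\ell$.
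- Every $\psi_i$ has a finite derivative at $t$.
- Every $\psi_i$ is either constant near $t$, or satisfies $\psi_i(s)<\psi_i(t)$ for all $s<t$.

The last property can fail only at the countably many endpoints of maximal intervals of constancy.

Fix such a $t$ and take $a_\ell:=a_\ell(t)$. If $E_j$ is empty, any $\lambda_j$ will do. Otherwise, by Farkas' lemma, it suffices to prove for all real numbers $c_\ell$ that

$$\sum_{\ell\in E_j}c_\ell a_\ell\le0\quad\Longrightarrow\quad\sum_{\ell\in E_j}c_\ell g_j(x_\ell(t))\le0.\tag{8}$$

The resulting $\lambda_j$ is nonzero because $g_j>0$.

Assume the left inequality in (8). Choose $t_{\ell,\nu}$ with $\nu(t_{\ell,\nu}-t)\to c_\ell$ and $a_\ell(t_{\ell,\nu})\to a_\ell$. Fix $\eta>0$ and $t_0\in J$ with $t_0<t$. Put $z_0:=z_1(t_0)$ and

$$m_\nu:=|E_j|+\frac\eta\nu,\qquad\bar z_\nu:=\frac1{m_\nu}\Big(\sum_{\ell\in E_j}z_\ell(t_{\ell,\nu})+\frac\eta\nu z_0\Big)\in Z.$$

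We have $\psi_i(t)\ge0$, since $0\le F_i\le\psi_i(t)G_i$ at $z_1(t)$. Hence $H_i:=F_i-\psi_i(t)G_i$ is convex. Moreover,

$$H_i(z_\ell(s))\le(\psi_i(s)-\psi_i(t))\,a_{\ell,i}(s).$$

If $\psi_i$ is constant near $t$, it follows that $H_i(\bar z_\nu)\le0$ for large $\nu$. Otherwise $H_i(z_0)<0$, and

$$\limsup_{\nu\to\infty}\nu m_\nu H_i(\bar z_\nu)\le\psi_i'(t)\sum_{\ell\in E_j}c_\ell a_{\ell,i}+\eta H_i(z_0)<0.$$

Thus (2) gives $q(\pi\bar z_\nu)\le t$ for large $\nu$. Since $f_j-tg_j$ is affine, we obtain

$$\sum_{\ell\in E_j}\nu(t_{\ell,\nu}-t)\,g_j(x_\ell(t_{\ell,\nu}))+\eta\,(f_j-tg_j)(\pi z_0)\le0.$$

Letting $\nu\to\infty$ and then $\eta\to0$ proves (8). □

Now assume (H), with $D\subset\mathbb R^n$ a polytope and $f_j,g_j$ affine. For $\min_Dq<t<\max_Dq$, the set $D_t$ is a polytope. Let $r(t)$ be the least $k$ for which there are vectors $\lambda_j\in\mathbb R_+^k\setminus\{0\}$, and vectors $a_y\in(0,\infty)^k$ indexed by the vertices $y$ of $D_t$, such that

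$$g_j(y)=\langle\lambda_j,a_y\rangle\quad\text{whenever }q_j(y)=t.\tag{9}$$

Taking the coordinate vectors as $\lambda_j$ shows that $r(t)\le p$.

**Theorem 3.3.** *Assume (H), with $D\subset\mathbb R^n$ a polytope and $f_j,g_j$ affine. For all but finitely many $t\in(\min_Dq,\max_Dq)$,*

$$\rho(q,t)=r(t),$$

*and this value is attained by a standard lift.*

*Proof.* The set of pairs $(t,y)$ with $y$ a vertex of $D_t$ is semialgebraic and has finite fibres. For each $k$, condition (9) is also semialgebraic. We use the Tarski–Seidenberg theorem, cell decomposition, semialgebraic selection, and the fact that a semialgebraic function of one variable is piecewise $C^1$ (see [5]). After finitely many values are removed, each remaining open interval $J$ has these properties:

- The vertices of $D_t$ are distinct points $x_1(t),\dots,x_L(t)$ that depend continuously on $t\in J$.
- Each equality $q_j(x_\ell(t))=t$ holds everywhere or nowhere on $J$.
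- The function $r$ has a constant value $k$ on $J$, and (9) has a $C^1$ solution $\lambda_j(t)$, $a_\ell(t)$ there.

Let $t\in J$. By Proposition 3.2, a lift near $t$ with $k'$ ratios gives $r(s)\le k'$ for almost every $s$ near $t$. Hence $\rho(q,t)\ge k$.

Conversely, choose $[\alpha,\beta]\subset J$ with $\alpha<t<\beta$, and put

$$W:=\{(x_\ell(s),s):\ell\in[L],\ s\in[\alpha,\beta]\},\qquad a(x_\ell(s),s):=a_\ell(s).$$

Each function $s-q_j(x_\ell(s))$ either vanishes identically or has a positive minimum on $[\alpha,\beta]$. So (3) holds for small $\varepsilon$. Since $D_s$ is the convex hull of its vertices, (4) gives $Z_s=D_s$ on $[\alpha,\beta]$. This is a standard lift with $k$ ratios. □

**Corollary 3.4.** *In the setting of Theorem 3.3, the following are equivalent for all but finitely many $t\in(\min_Dq,\max_Dq)$.*

*i) The function $q$ has a convex reformulation of Charnes–Cooper type over a neighbourhood of $t$.*

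*ii) Whenever $y_0,\dots,y_m=y_0$ are vertices of $D_t$ and $q_{j_i}(y_{i-1})=q_{j_i}(y_i)=t$ for $i\in[m]$, we have*

$$\prod_{i=1}^m\frac{g_{j_i}(y_i)}{g_{j_i}(y_{i-1})}=1.$$

*Proof.* By Remark 2.2 and Theorem 3.3, statement i) means that $r(t)=1$. If (9) holds with scalars, the product telescopes.

Conversely, consider the bipartite graph that joins $j$ to $y$ when $q_j(y)=t$. Give one node of each component the value $1$, and propagate the equations $g_j(y)=\lambda_ja_y$ along paths. By ii), the resulting positive values do not depend on the paths. □

## 4. Sharp bounds for the scalarizations of problem (P)

We return to convex numerators and concave denominators. The worst case for a given tie pattern can be determined exactly.

**Theorem 4.1.** *Let $\mathcal S$ be a tie pattern on $[p]$ whose largest member has $m$ elements.*

*i) Assume (H). If $A(x)\in\mathcal S$ for all $x\in D$, then $q$ has a standard lift over $\mathbb R$ with $N(\mathcal S)$ ratios, with $Z$ finitely described as in Proposition 3.1. If $t\in q(D)$ is positive and $A(x)\in\mathcal S$ whenever $q(x)=t$, then $\rho(q,t)\le N(\mathcal S)$.*

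*ii) There are a polytope $D\subset\mathbb R^{2m}$, affine functions $f_j,g_j$ positive on $D$, and $T\in q(D)$, such that $A(x)\in\mathcal S$ whenever $q(x)=T$, and*

$$\rho(q^w,T)\ge N(\mathcal S)$$

*for all $w$ near $(1,\dots,1)$. In particular, $\rho(q,T)=N(\mathcal S)$.*

*Proof.* i) For the first assertion take $[\alpha,\beta]=q(D)$. For the second, note that when $S\notin\mathcal S$, the compact set $q(\{x\in D:S\subset A(x)\})$ does not contain $t$. Choose $0\le\alpha<t<\beta$ so that $[\alpha,\beta]$ misses all these sets. In both cases put

$$W:=\{(x,s)\in D\times[\alpha,\beta]:q(x)\le s\}.$$

For $S\notin\mathcal S$, the continuous function $\max_{j\in S}(s-q_j(x))$ is positive on the compact set $W$. Hence there is $\varepsilon>0$ such that

$$S(x,s):=\{j:q_j(x)>s-\varepsilon\}\in\mathcal S\qquad((x,s)\in W).\tag{10}$$

Let $k=N(\mathcal S)$, and encode the corresponding orders by rank functions $\tau_1,\dots,\tau_k:[p]\to[p]$. Choose $0<\gamma\le\Gamma$ with $\gamma\le g_j\le\Gamma$ on $D$. Set

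$$R:=\frac{8p\Gamma}{\gamma},\qquad\lambda_j:=\big(R^{\tau_1(j)},\dots,R^{\tau_k(j)}\big),\qquad\eta:=\frac{\gamma}{2kR^p}.$$

Fix $(x,s)\in W$ and write $S=S(x,s)$. For $l\in S$, let $i(l)$ be an order in which $l$ is the largest element of $S$. With $\mathbf 1=(1,\dots,1)$, define for $j,l\in S$

$$C_{jl}:=R^{\tau_{i(l)}(j)-\tau_{i(l)}(l)},\qquad b_j:=g_j(x)-\eta\langle\lambda_j,\mathbf 1\rangle\in[\gamma/2,\Gamma].$$

The matrix $C$ has unit diagonal, and its other entries lie in $(0,1/R]$. Its distance from the identity, as an operator for the maximum norm, is therefore at most $\gamma/(8\Gamma)$. So $Cy=b$ has a solution with $\|y\|_\infty\le2\Gamma$ and $\|y-b\|_\infty\le\gamma/4$. In particular, every $y_l$ is positive.

Let $e_1,\dots,e_k$ be the coordinate vectors and put

$$a(x,s):=\eta\mathbf 1+\sum_{l\in S}y_lR^{-\tau_{i(l)}(l)}e_{i(l)}\in[\eta,\eta+2p\Gamma]^k,$$

the sum being zero if $S$ is empty. For $j\in S$,

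$$\langle\lambda_j,a(x,s)\rangle=\eta\langle\lambda_j,\mathbf 1\rangle+(Cy)_j=g_j(x).$$

Thus Proposition 3.1 applies with constant $\lambda_j$, and $Z_s=D_s$ for $s\in[\alpha,\beta]$. If $[\alpha,\beta]=q(D)$, both sets are empty for $s<\alpha$ and equal $D$ for $s>\beta$. This proves i).

ii) Identify $\mathbb R^{2m}$ with the monic real polynomials $x$ of degree $2m$, and put

$$g_l(x):=x(l+\tfrac12)\qquad(l\in[p]).$$

For $j\in S\in\mathcal S$ and $0<\theta<\frac12$, define

$$x_{S,j}(\xi):=(\xi-j)^2(\xi^2+1)^{m-|S|}\prod_{l\in S\setminus\{j\}}(\xi-l)(\xi-l-\tfrac12+\theta).$$

This polynomial vanishes on $S$. It is positive at all other integers and at all half-integers. As $\theta\to0$, the value $g_l(x_{S,j})$ tends to zero for $l\in S\setminus\{j\}$, while $g_j(x_{S,j})$ has a positive limit. Fix $\theta$ so small that, for all pairs $(S,j)$,

$$g_j(x_{S,j})>\sum_{l\in S\setminus\{j\}}g_l(x_{S,j}).\tag{11}$$

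Let $D'$ be the convex hull of these polynomials. On $D'$ every $g_l$ is positive, and $\{l\in[p]:x(l)=0\}\in\mathcal S$. By compactness, both properties persist on $D:=D'+[-\delta,\delta]^{2m}$ for small $\delta>0$. Choose $T>0$ so large that

$$f_l(x):=Tg_l(x)-x(l)$$

is positive on $D$ for all $l$. Then $q_l(x)=T-x(l)/g_l(x)$. Consequently $q(x_{S,j})=T$, and $q(x)=T$ implies $A(x)=\{l:x(l)=0\}\in\mathcal S$.

For each pair $(S,j)$, consider the equations

$$w_lf_l(x)-tg_l(x)=0\qquad(l\in S),$$

where $x-x_{S,j}$ is an unknown polynomial of degree less than $|S|$. This is a square linear system. At $(t,w)=(T,\mathbf 1)$ it reads $x(l)=0$ for $l\in S$, so it is nonsingular there and its solution is $x_{S,j}$.

Hence it has a continuous solution $x_{S,j}(t,w)\in D$ for $(t,w)$ near $(T,\mathbf 1)$. On a smaller neighbourhood, this solution still satisfies (11), and $w_lq_l<t$ there for $l\notin S$.

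Fix $w$ close to $\mathbf 1$, and suppose that $q^w$ has a lift near $T$ with $k$ ratios. Apply Proposition 3.2 to the curves $t\mapsto x_{S,j}(t,w)$. By (7) and (11), there are $\lambda_l\in\mathbb R_+^k$ and $a_{S,j}\in(0,\infty)^k$ such that

$$\Big\langle\lambda_j-\sum_{l\in S\setminus\{j\}}\lambda_l,\ a_{S,j}\Big\rangle>0.$$

So for each $(S,j)$, some coordinate $i$ satisfies $\lambda_{j,i}>\lambda_{l,i}$ for all $l\in S\setminus\{j\}$. For each $i\in[k]$, order $[p]$ by the values $\lambda_{l,i}$, breaking ties arbitrarily. These $k$ orders show that $k\ge N(\mathcal S)$. □

For instance, if no three ratios ever tie for the maximum, then two ratios suffice, whatever $p$ and the dimension may be.

We now state the main result. For symmetric matrices $u,v$ with $v$ positive definite, let $\lambda_{\max}(u,v)$ be their largest generalized eigenvalue. It is the least $s$ for which $sv-u$ is positive semidefinite.

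**Theorem 4.2.** *Let $n\ge1$ and $p\ge2$.*

*i) Assume (H), with $X=\mathbb R^n$ and all $f_j$ positive on $D$. For almost every $w\in(0,\infty)^p$, the identity (1) holds with a compact convex set $Z\subset D\times\mathbb R^k_+\times(0,\infty)^k$ and*

$$k=N(p,n+1)\le\big\lceil n2^n\ln(2\lceil\log_2p\rceil)\big\rceil.$$

*If $D$ is a polytope and $f_j,g_j$ are affine, then $Z$ is a polytope.*

*ii) For the same data and weights, there is a compact convex set $Z$ of triples $(x,u,v)$ such that*

$$q^w(x)=\min\{\lambda_{\max}(u,v):(x,u,v)\in Z\}\qquad(x\in D).$$

*Here $u,v$ are symmetric matrices of order $\min\{p,n+1\}$, and $v$ is positive definite.*

*iii) If $n\ge6$, there are a polytope $D\subset\mathbb R^n$, affine functions $f_j,g_j$ positive on $D$, and a nonempty open set of weights $w$ for which*

$$\rho(q^w)\ge N(p,\lfloor n/2\rfloor)\ge\log_2\log_2p.$$

*Proof.* i) Let $j_0,\dots,j_{n+1}$ be distinct indices. The map

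$$x\longmapsto\big(\ln q_{j_i}(x)-\ln q_{j_0}(x)\big)_{i=1}^{n+1}$$

is locally Lipschitz on a neighbourhood of $D$ in $\mathbb R^n$. The image of $D$ is therefore a null set in $\mathbb R^{n+1}$.

If the $n+2$ numbers $w_{j_i}q_{j_i}(x)$ coincide at some $x\in D$, then $(\ln w_{j_0}-\ln w_{j_i})_{i=1}^{n+1}$ lies in this image. This happens only for a null set of weights. Hence, for almost every $w$, at most $n+1$ weighted ratios tie at any point of $D$. The assertion follows from Theorem 4.1 i) and Lemma 2.3.

ii) Absorb the weights into the numerators and put $m=\min\{p,n+1\}$. Take $[\alpha,\beta]=q(D)$, and take $W$ and $\varepsilon$ as in (10), so that $|S(x,s)|\le m$. Let $Y_+$ be the cone of positive semidefinite matrices of order $m$, with the trace pairing. Put

$$\xi_j:=(1,j,\dots,j^{m-1})^{\mathsf T},\qquad\lambda_j:=\xi_j\xi_j^{\mathsf T}.$$

Enlarge $S(x,s)$ to a set $S'\subset[p]$ with $m$ elements. The vectors $\xi_j$, $j\in S'$, form a basis. Define the symmetric matrix $a=a(x,s)$ by

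$$\xi_j^{\mathsf T}a\,\xi_j=g_j(x),\qquad\xi_j^{\mathsf T}a\,\xi_l=0\qquad(j,l\in S',\ j\ne l).$$

There are finitely many sets $S'$, so these matrices lie in a compact set of positive definite matrices. They satisfy (3). Proposition 3.1 gives $Z_s=D_s$ on $[\alpha,\beta]$, and hence for all $s$. This is the asserted identity.

iii) Apply Theorem 4.1 ii) to the family of sets with at most $\lfloor n/2\rfloor$ elements. If its polytope has fewer than $n$ variables, multiply it by a cube on which the functions do not depend. The same curves give the same lower bound. Lemma 2.3 gives the last inequality. □

**Remark 4.3.** The bound on $k$ is independent of the data. The number and the coefficients of the inequalities defining $Z$ are not, so we make no claim about running time. We also do not determine the optimal growth in $p$ for $n\le5$.

## 5. Exceptional weights and an example

The words "almost every" in Theorem 4.2 cannot be removed. To see this, consider a finite function of the form

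$$q(y,b)=\sup_{j\in I}\frac{\langle c_j,y\rangle}{\langle c_j,b\rangle}$$

on a finite-dimensional convex set where all denominators are positive. Suppose that this set contains the points $(tb_\ell,b_\ell)$ for $\ell\in[L]$ and all $t$ in an open interval. Along these curves every ratio equals $t$. Proposition 3.2 therefore gives

$$\rho(q)\ge\operatorname{rank}_+\big(\langle c_j,b_\ell\rangle\big)_{j\in I',\,\ell\in[L]}\quad\text{for every finite }I'\subset I.\tag{12}$$

**Theorem 5.1.** *i) The function $q(y,b)=\max_{j\in[p]}y_j/b_j$ on $[1,2]^{2p}$ has $\rho(q)=p$.*

*ii) For every $p\ge3$, there are a polytope $D\subset\mathbb R^5$ and affine functions $f_j,g_j$ $(j\in[p])$, positive on $D$, such that $\rho(q)\ge\sqrt{2p}$.*

*Proof.* i) Apply (12) with $p$ linearly independent vectors $b_\ell\in(1,2)^p$ and $t$ near $1$. The matrix has rank $p$, so $\rho(q)\ge p$. The given description of $q$ is a lift with $p$ ratios.

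ii) Place the polygon of Proposition 2.4 in the plane $\{1\}\times\mathbb R^2\subset\mathbb R^3$. Let $d_1,\dots,d_p$ be its vertices, let $d_0$ be a relative interior point, and let $\langle c_j,\cdot\rangle\ge0$ be its edge inequalities.

Put $b_\ell:=(1-\delta)d_\ell+\delta d_0$. For small $\delta>0$, the matrix $(\langle c_j,b_\ell\rangle)$ is positive. By lower semicontinuity, its nonnegative rank is at least $\sqrt{2p}$. Take

$$D:=\operatorname{conv}\{(tb_\ell,b_\ell):t\in\{1,2\},\ \ell\in[p]\}\subset\mathbb R^3\times(\{1\}\times\mathbb R^2),$$

with $f_j(y,b)=\langle c_j,y\rangle$ and $g_j(y,b)=\langle c_j,b\rangle$. These functions are positive on $D$, and (12) applies. □

Thus the five-variable problem in ii) needs at least $\sqrt{2p}$ ratios for equal weights, and only $O(\log\log p)$ ratios for almost all weights.

**Example.** Let $q(u,v)=\lambda_{\max}(u,v)$ on the set of all pairs of positive definite $2\times2$ matrices. We show that $\rho(q)=+\infty$.

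We have

$$q(u,v)=\max_{\|\xi\|=1}\frac{\xi^{\mathsf T}u\,\xi}{\xi^{\mathsf T}v\,\xi},$$

so (12) applies. Choose pairwise nonparallel unit vectors $\xi_1,\dots,\xi_L\in\mathbb R^2$, and put $v_\ell:=(1+\delta)\,\mathrm{Id}-\xi_\ell\xi_\ell^{\mathsf T}$ with $\delta>0$. As $\delta\to0$, the matrix $(\xi_j^{\mathsf T}v_\ell\,\xi_j)$ tends to a matrix $M$ with zero diagonal and positive entries elsewhere. By (12) and lower semicontinuity, $\rho(q)\ge\operatorname{rank}_+M$.

In a nonnegative factorization $M_{j\ell}=\langle\lambda_j,a_\ell\rangle$, the vectors $\lambda_j$ have pairwise different supports, because the rows of $M$ have different zero sets. Hence $\operatorname{rank}_+M\ge\log_2L$. Since $L$ is arbitrary, $\rho(q)=+\infty$.

So the largest generalized eigenvalue, one of the basic functions of disciplined quasiconvex programming [1], has no lift with finitely many scalar ratios, already for matrices of order two.
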